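\documentclass[12pt]{article}
\usepackage{amsmath, amssymb}
\usepackage[margin=1.25in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\par\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\newcommand{\Oa}{\Omega_{\alpha}}
\newcommand{\Og}{\Omega_{\gamma}}
\newcommand{\Ha}{\mathcal{H}_{\alpha}}
\newcommand{\Hg}{\mathcal{H}_{\gamma}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\nm}[1]{\lVert #1\rVert}

\begin{document}

\title{Sharp Truncation Orders for Singular-Function Proxies in Panel Data
Models with Nonparametric Two-Way Fixed Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

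\begin{abstract}
We determine how many leading singular functions of an unknown function
$g(\alpha_i,\gamma_t)$ are needed as proxies for the fixed effects
$(\alpha_i,\gamma_t)$. Freeman and Kristensen showed that finitely many
suffice under an immersion condition, and left open how the number depends on
the immersion floor and on the decay of the singular values. We give explicit
conditions under their assumptions. The first omitted singular value governs
injectivity everywhere, and the sum of the squared omitted singular values
governs the mass on which injectivity can fail. For H\"older smooth $g$,
matching lower bounds determine the worst-case number up to constants, jointly
in the strength of separation, the rate of decay and the mass discarded.
Finally, the immersion condition can be removed in a Denjoy--Carleman class if
and only if the class is quasianalytic.
\end{abstract}

\section{Introduction}

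We study the number of proxies needed to control for nonparametric two-way
unobserved heterogeneity in panel data. A leading example is the regression
\begin{equation*}
Y_{i,t}=\theta(X_{i,t})+g(\alpha_i,\gamma_t)+\varepsilon_{i,t},
\end{equation*}
in which the function $g$ is unknown and the fixed effects
$\alpha_i\in\RR^{d_\alpha}$ and $\gamma_t\in\RR^{d_\gamma}$ are unobserved.
The case of linear $\theta$ is treated by \citet{fw2023}, \citet{fkinf} and
\citet{cf2026}. Write
\begin{equation}\label{eq:svd}
g(\alpha,\gamma)=\sum_{r\ge1}\sigma_r u_r(\alpha)v_r(\gamma)
\end{equation}
for the singular value decomposition. \citet{fk} use $U_R=(u_1,\dots,u_R)$ and
$V_R=(v_1,\dots,v_R)$, evaluated at the fixed effects, as proxies. Their main
result, Theorem~3, shows that these maps are injective from some finite order
$R^*$ on, provided the response maps $\alpha\mapsto g(\alpha,\cdot)$ and
$\gamma\mapsto g(\cdot,\gamma)$ are injective immersions. If the immersion
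condition holds only almost everywhere, a finite order $R(\delta)$ gives
injectivity outside sets of mass $\delta$. Their proof rests on Dini's theorem
and bounds neither order. They leave open how $R^*$ depends on the immersion
floor $c_0$ and on the decay of the $\sigma_r$.
\citet[Propositions C.1 and C.2]{cf2026} extend the existence result to
stacked collections of proxies, and compress an injective collection to
$2d_\alpha+1$ generic linear combinations. Those propositions do not bound the
size of the collection to be compressed.

Section~\ref{sect:setup} fixes notation, and Section~\ref{sect:main} answers
the question. Theorem~\ref{thm:main} turns both regimes into explicit
conditions on the singular values, with no added assumption, and strengthens
injectivity to a two-sided bound on distances. Theorem~\ref{thm:rate} gives
the exact worst-case order. To describe it, let the response maps have H\"older
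smoothness $p>1$ with constant $L$ and lower Lipschitz constant $\kappa$. Let
$\sigma_r\le Lr^{-q-1/2}$ with $q\ge p/\min(d_\alpha,d_\gamma)$. Then, for
large $L/\kappa$ and uniformly in $0\le\delta\le1/8$,
\begin{equation*}
\sup_g R(\delta)\asymp
\min\Bigl\{\bigl(\Lambda^{2p}/\delta\bigr)^{\frac1{2q}},\
\Lambda^{\frac{2p+\max(d_\alpha,d_\gamma)}{2q+1}}\Bigr\},
\qquad \Lambda=(L/\kappa)^{1/(p-1)},
\end{equation*}
when the fixed effects are uniform on unit cubes. The upper bound holds for
general supports. If both dimensions equal $d$ and no decay is imposed, the
order is $(L/\kappa)^{d/(p-1)}$. The extremal functions have
$c_0\asymp\kappa^2$. A global quantity such as $\kappa$ cannot be avoided,
because $c_0$, the smoothness and the whole sequence of singular values
together do not bound $R^*$ (Proposition~\ref{prop:floor}).

The closest quantitative work that we know of is in manifold learning.
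\citet[Section 3]{filn} give a sufficient number of principal components for
projecting a manifold of positive reach, which corresponds to $p=2$.
\citet{bates} and \citet{portegies} bound the number of Laplace eigenfunctions
that embed a Riemannian manifold. Our upper bounds use two classical tools,
interpolation inequalities of the type in \citet{nirenberg} and piecewise
polynomial bounds on singular values as in \citet{gh2019}. The contribution
lies in the sharp thresholds and in the construction that attains them.

In Section~\ref{sec:qa} we ask when the immersion condition is needed at all.
For analytic $g$, \citet[Appendix E]{fk} obtain the almost-everywhere regime
without it. Theorem~\ref{thm:qa} gives the uniform regime in every
quasianalytic Denjoy--Carleman class, and shows that even the
almost-everywhere regime fails in every other such class. The positive half
adapts a known Noetherian argument for analytic inverse problems
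\citep[Theorem 4.3]{carstea}, using a theorem of \citet{bm2004}; see also
\citet{sontag} on identification from finitely many analytic measurements.

The appendix contains the proofs.

\section{Singular functions of \texorpdfstring{$g$}{g} as proxies}
\label{sect:setup}

The setting is that of \citet{fk}. Throughout, the supports
$\Oa\subset\RR^{d_\alpha}$ and $\Og\subset\RR^{d_\gamma}$ are compact and
convex. They carry probability measures $\pi_\alpha$ and $\pi_\gamma$ whose
Lebesgue densities lie between two positive constants, so both have nonempty
interior. The function $g$ takes values in $\RR^{d_G}$, and we set
$\Ha=L^2(\pi_\alpha;\RR^{d_G})$ and $\Hg=L^2(\pi_\gamma;\RR^{d_G})$. Euclidean
norms are written $|\cdot|$, and norms in function spaces $\nm{\cdot}$.

\subsection{The integral operator and its truncations}

For continuous $g$, define $T_g:L^2(\pi_\gamma)\to\Ha$ by
$(T_g\phi)(\alpha)=\int g(\alpha,\gamma)\phi(\gamma)\,d\pi_\gamma$. In
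\eqref{eq:svd}, $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of
$T_g$, and $\{u_r\}\subset\Ha$ and $\{v_r\}\subset L^2(\pi_\gamma)$ are
orthonormal. We use the continuous versions $u_r=\sigma_r^{-1}T_gv_r$ and
$v_r=\sigma_r^{-1}T_g^*u_r$. Only indices with $\sigma_r>0$ enter $U_R$ and
$V_R$.

The response maps are $\Phi(\alpha)=g(\alpha,\cdot)\in\Hg$ and
$\Psi(\gamma)=g(\cdot,\gamma)\in\Ha$. Let $P_R$ be the orthogonal projection
onto the span of $v_1,\dots,v_R$, acting on $\Hg$ component by component. Then
$P_R\Phi(\alpha)=\sum_{r\le R}\sigma_ru_r(\alpha)v_r$. Define the separation
functions
\begin{align*}
\Delta(\alpha,\alpha')&=\nm{\Phi(\alpha)-\Phi(\alpha')}^2,\\
\Delta_R(\alpha,\alpha')&=\nm{P_R\Phi(\alpha)-P_R\Phi(\alpha')}^2
=\sum_{r\le R}\sigma_r^2|u_r(\alpha)-u_r(\alpha')|^2 .
\end{align*}
Thus $U_R(\alpha)\ne U_R(\alpha')$ exactly when $\Delta_R(\alpha,\alpha')>0$.
By Parseval's identity, $\Delta_R\uparrow\Delta$ at every pair, and likewise on
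the $\gamma$ side \citep[Proposition 1 and Appendix C.4]{fk}.

\subsection{Truncation orders}

\begin{definition}
For $\delta\in[0,1)$, let $R(\delta)$ be the smallest $R\ge1$ such that $U_R$
and $V_R$ are injective on compact sets of $\pi_\alpha$-mass and
$\pi_\gamma$-mass at least $1-\delta$, respectively. Set $R(\delta)=\infty$ if
there is no such $R$, and write $R^*=R(0)$.
\end{definition}

A compact set of full mass is the whole support, so $R^*$ is the first order
at which both maps are injective. Identification of the proxies is a separate
matter, for which we refer to \citet[Lemma 2]{fk}. They show that
$U_R(\alpha_i)$ and $V_R(\gamma_t)$ are identified up to sign if the array
$\{g(\alpha_i,\gamma_t)\}$ is identified, the empirical distributions of the
fixed effects converge weakly to $\pi_\alpha$ and $\pi_\gamma$, and
$\sigma_1>\dots>\sigma_{R+1}$. Under those conditions, $R^*$ is the number of
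leading singular functions needed for valid proxies.

\section{Sharp conditions for injectivity of the leading singular functions}
\label{sect:main}

We state assumptions and results for $\alpha$. Their $\gamma$-analogues replace
$(\alpha,\Phi,U_R)$ by $(\gamma,\Psi,V_R)$ within the same singular system
\eqref{eq:svd}. Two measures of separation will be used. The local one is the
\emph{immersion floor}
\begin{equation*}
c_0=\min_{\alpha\in\Oa}\lambda_{\min}\bigl(M_\infty(\alpha)\bigr),\qquad
M_\infty(\alpha)=\int D_\alpha g(\alpha,\gamma)^\top
D_\alpha g(\alpha,\gamma)\,d\pi_\gamma .
\end{equation*}
The uniform regime of \citet{fk} assumes $c_0>0$, and the almost-everywhere
regime assumes $M_\infty\succ0$ almost everywhere. The global measure is the
\emph{separation set}, defined for $\kappa>0$ and $\rho\in(0,1]$ by
\begin{equation*}
A_\alpha(\kappa,\rho)=\bigl\{\alpha\in\Oa:\
\nm{\Phi(\alpha)-\Phi(\alpha')}\ge\kappa\min(|\alpha-\alpha'|,\rho)
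\text{ for all }\alpha'\in\Oa\bigr\}.
\end{equation*}
This set is compact, and it grows as $\kappa$ or $\rho$ decreases.

\subsection{Assumptions}

\begin{assumption}[Smoothness]\label{ass:smooth}
The function $g$ is continuously differentiable on $\Oa\times\Og$.
\end{assumption}

\begin{assumption}[Modulus of continuity]\label{ass:mod}
For an integer $k\ge1$, the derivatives of $g$ in $\alpha$ up to order $k$
exist and are jointly continuous, and
\begin{equation}\label{eq:mod}
\nm{\partial^s\Phi(\alpha)-\partial^s\Phi(\alpha')}\le\omega(|\alpha-\alpha'|)
\qquad\text{for all multi-indices $s$ of order }k,
\end{equation}
where $\omega$ is nondecreasing and $\omega(t)\to\omega(0)=0$ as
$t\downarrow0$.
\end{assumption}

Assumption~\ref{ass:smooth} is the smoothness imposed by \citet{fk}. It implies
Assumption~\ref{ass:mod} with $k=1$ and some $\omega$, by uniform continuity.
We write $\omega_k(\rho)=\rho^{k-1}\omega(\rho)$. For $p>1$ and $L>0$, we call
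$g$ \emph{$(p,L)$-smooth in $\alpha$} if Assumption~\ref{ass:mod} holds with
$k=\lceil p\rceil-1$ and $\omega(t)=Lt^{p-k}$. In that case
$\omega_k(\rho)=L\rho^{p-1}$.

The next lemma expresses the two immersion conditions through separation sets.
It uses the closest approach of responses that are not kept apart by the
floor,
\begin{equation*}
\eta_0=\inf\Bigl\{\nm{\Phi(\alpha)-\Phi(\alpha')}:\
\nm{\Phi(\alpha)-\Phi(\alpha')}<\tfrac12\sqrt{c_0}\,|\alpha-\alpha'|\Bigr\},
\qquad\inf\varnothing=\infty .
\end{equation*}

\begin{lemma}\label{lem:sep}
Let Assumption~\ref{ass:smooth} hold and let $\Phi$ be injective.
\begin{enumerate}
\item[\textup{(i)}] If $M_\infty\succ0$ almost everywhere, then
$\pi_\alpha(A_\alpha(\kappa,1))\uparrow1$ as $\kappa\downarrow0$.
\item[\textup{(ii)}] If $c_0>0$, then $\eta_0>0$, and
$A_\alpha(\kappa,\rho)=\Oa$ whenever $\kappa\le\sqrt{c_0}/2$ and
$\kappa\rho\le\eta_0$.
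\end{enumerate}
\end{lemma}

\subsection{Main result}

\begin{theorem}[Spectral conditions for injective proxies]\label{thm:main}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:mod} hold. There are constants
$c\in(0,1]$ and $C\ge1$, depending only on $k$, $d_G$, $\Oa$ and the bounds on
the density of $\pi_\alpha$, with the following property. Take $\kappa>0$ and
$\rho\in(0,1]$ such that
\begin{equation}\label{eq:scale}
\omega_k(\rho)\le c\kappa ,
\end{equation}
and write $A=A_\alpha(\kappa,\rho)$.
\begin{enumerate}
\item[\textup{(i)}] \textup{(Almost-everywhere regime.)} For every $R$ there is
a compact $K\subseteq A$ with
\begin{equation*}
\pi_\alpha(A\setminus K)\le\frac{C}{\kappa^2\rho^2}\sum_{r>R}\sigma_r^2
\end{equation*}
such that $\frac34\Delta\le\Delta_R\le\Delta$ on $K\times K$. In particular
$U_R$ is injective on $K$.
\item[\textup{(ii)}] \textup{(Uniform regime.)} If
\begin{equation}\label{eq:threshold}
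\sigma_{R+1}\le c\,\kappa\,\rho^{1+d_\alpha/2},
\end{equation}
then $\frac34\Delta\le\Delta_R\le\Delta$ on $A\times\Oa$. In particular $U_R$
separates each point of $A$ from every other point of $\Oa$.
\item[\textup{(iii)}] \textup{(Truncation order.)} Condition
\eqref{eq:threshold} holds for every $R\ge C\rho^{-d_\alpha}$.
\end{enumerate}
The $\gamma$-analogue of the theorem also holds.
\end{theorem}

For any $\kappa$, condition \eqref{eq:scale} holds for small $\rho$, and
$A_\alpha(\kappa,1)\subseteq A_\alpha(\kappa,\rho)$. Lemma~\ref{lem:sep} and
parts (ii) and (iii) therefore contain both injectivity statements of
\citet[Theorem 3]{fk}, under the same assumptions and with explicit orders.
Part (ii) also gives a selection rule when $\omega$ and $\kappa$ are known:
retain every singular value above the right side of \eqref{eq:threshold}. No
spectral gap is required.

The proof, in Appendix~\ref{app:upper}, bounds the increments of the residual
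$(I-P_R)\Phi$ by its local mean square at scale $\rho$. For part (i), Markov's
inequality controls the set where this mean square is large. For part (ii),
the bound is applied to each scalar projection of the residual separately.
Each projection has $L^2$ norm at most of order $\sigma_{R+1}$, which can be
much smaller than the $L^2$ norm of the residual. This step is what makes the
threshold sharp.

\begin{proposition}[Sharpness of the thresholds]\label{prop:sharp}
Let $\pi_\alpha$ and $\pi_\gamma$ be uniform on $[0,1]^d$, and let $\omega$ be
concave and positive on $(0,\infty)$. There are $c',C',m_0>0$, depending only on
$k$ and $d$, such that the following holds. Let $\rho=1/m$ for an integer
$m\ge m_0$, let $\kappa=c'\omega_k(\rho)$, and let $1\le n\le\rho^{-d}$ be an
integer. Then some $g$ satisfies Assumptions~\ref{ass:smooth}
and~\ref{ass:mod} on both sides, has
$A_\alpha(\kappa,1)=A_\gamma(\kappa,1)=[0,1]^d$, and has
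\begin{equation*}
R^*=d+n,\qquad \sigma_{d+1}\le C'\kappa\rho^{1+d/2}.
\end{equation*}
Moreover, for $d\le R<d+n$, every Borel set on which $U_R$ is injective omits
mass at least $c'(\kappa\rho)^{-2}\sum_{r>R}\sigma_r^2$.
\end{proposition}

So for every concave modulus, Theorem~\ref{thm:main} becomes false if $c$ is
replaced by a large constant. For a H\"older modulus, a fixed multiple of this
$\rho$ satisfies \eqref{eq:scale}, and each of the three parts is sharp up to a
constant factor.

\subsection{Worst-case order in the two regimes}

Write $\underline d=\min(d_\alpha,d_\gamma)$ and
$\overline d=\max(d_\alpha,d_\gamma)$. Fix $p>1$ and $q\ge p/\underline d$. Let
$\mathcal G(L,\kappa,\delta)$ be the class of functions that satisfy
Assumption~\ref{ass:smooth}, are $(p,L)$-smooth in $\alpha$ and in $\gamma$,
have separation sets with
\begin{equation*}
\pi_\alpha(A_\alpha(\kappa,1))\ge1-\delta/2,\qquad
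\pi_\gamma(A_\gamma(\kappa,1))\ge1-\delta/2,
\end{equation*}
and obey
\begin{equation}\label{eq:decay}
\sigma_r\le Lr^{-q-1/2}\qquad\text{for all }r\ge1.
\end{equation}
Smoothness alone gives this rate of decay with $q=p/\underline d$, so smaller
values of $q$ need not be considered. With $\Lambda=(L/\kappa)^{1/(p-1)}$, set
\begin{equation*}
\mathcal R(\Lambda,\delta)=
\min\Bigl\{\bigl(\Lambda^{2p}/\delta\bigr)^{\frac1{2q}},\
\Lambda^{\frac{2p+\overline d}{2q+1}}\Bigr\},
\end{equation*}
where the first entry is infinite when $\delta=0$.

\begin{theorem}[Exact worst-case order]\label{thm:rate}
The constants $c,C,\Lambda_0$ below do not depend on $L$, $\kappa$ or $\delta$.
\begin{enumerate}
\item[\textup{(i)}] If $\Lambda\ge1$ and $\delta\in[0,1)$, every
$g\in\mathcal G(L,\kappa,\delta)$ has
$R(\delta)\le C\,\mathcal R(\Lambda,\delta)$. For $q=p/\underline d$ this
remains true without \eqref{eq:decay}.
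\item[\textup{(ii)}] Let $\pi_\alpha$ and $\pi_\gamma$ be uniform on unit cubes.
If $\Lambda\ge\Lambda_0$ and $\delta\in[0,1/8]$, some
$g\in\mathcal G(L,\kappa,\delta)$ has
$R(\delta)\ge c\,\mathcal R(\Lambda,\delta)$. This $g$ is $C^\infty$ and its
nonzero singular values are distinct. The sets $A_\alpha(\kappa,1)$ and
$A_\gamma(\kappa,1)$ are the whole supports, and both immersion floors lie in
$[\kappa^2,C\kappa^2]$.
\end{enumerate}
\end{theorem}

At $\delta=0$ the worst-case order is
\begin{equation*}
R^*\asymp(L/\kappa)^{\frac{2p+\overline d}{(p-1)(2q+1)}},
\end{equation*}
and it is attained with $\kappa\asymp\sqrt{c_0}$. The theorem also shows when
the almost-everywhere regime saves proxies. The first entry of $\mathcal R$ is
the smaller one exactly when
\begin{equation*}
\delta>\Lambda^{-2(q\overline d-p)/(2q+1)} .
\end{equation*}
If $d_\alpha=d_\gamma=d$ and only smoothness is imposed, then $q=p/d$ and this
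never happens. The worst-case order is then $(L/\kappa)^{d/(p-1)}$ even if one
eighth of the fixed effects may be discarded.

\subsection{The role of the immersion floor}

The first part of the next corollary bounds the order directly in terms of
$c_0$. The second quantifies the failure of injectivity at a given order, with
no injectivity or immersion assumption.

\begin{corollary}\label{cor:holder}
Let Assumption~\ref{ass:smooth} hold and let $g$ be $(p,L)$-smooth in $\alpha$.
The following hold with constants $c',C'$ that depend only on $p$, $d_G$, $\Oa$
and the density bounds.
\begin{enumerate}
\item[\textup{(i)}] Let $\Phi$ be injective and $c_0>0$, and set
\begin{equation*}
\rho_0=\min\bigl\{1,\ (\sqrt{c_0}/L)^{1/(p-1)},\ (\eta_0/L)^{1/p}\bigr\}.
\end{equation*}
Then $U_R$ is injective on $\Oa$ if
$\sigma_{R+1}\le c'L\rho_0^{\,p+d_\alpha/2}$ or if
$R\ge C'\rho_0^{-d_\alpha}$.
\item[\textup{(ii)}] Let $R\ge C'$. If $\alpha\ne\alpha'$ and
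$U_R(\alpha)=U_R(\alpha')$, then
\begin{equation*}
\alpha\notin A_\alpha\bigl(C'LR^{-(p-1)/d_\alpha},1\bigr),\qquad
\nm{\Phi(\alpha)-\Phi(\alpha')}\le C'LR^{-p/d_\alpha}.
\end{equation*}
\end{enumerate}
\end{corollary}

The quantity $\eta_0$ cannot be deleted from part (i).

\begin{proposition}\label{prop:floor}
Let $\pi_\alpha$ and $\pi_\gamma$ be uniform on $[0,1]$. For every $n\ge3$
there is a symmetric scalar $g_n$ with injective response maps, $c_0\ge1$,
$\sigma_r=2^{-r}$ for all $r$, and $R^*=n$. The derivatives of $g_n$ of each
fixed order are bounded uniformly in $n$.
\end{proposition}

\subsection{Quasianalytic unobserved heterogeneity}\label{sec:qa}

Let $\mu_0=1,\mu_1,\mu_2,\dots$ be positive numbers with $\mu_{j+1}/\mu_j$
nondecreasing. For an open set $O$, the Denjoy--Carleman class $C^\mu(O)$
consists of the smooth functions $f$ such that, on each compact subset of $O$,
\begin{equation*}
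|\partial^sf|\le B_0B_1^{|s|}\,s!\,\mu_{|s|}\qquad\text{for all multi-indices }s,
\end{equation*}
for some constants $B_0,B_1$. Here $|s|$ is the order of $s$. We say that $g$
is of class $C^\mu$ if its components extend to such functions on a
neighbourhood of $\Oa\times\Og$. By the Denjoy--Carleman theorem, the class is
quasianalytic exactly when
\begin{equation}\label{eq:dc}
\sum_{j\ge1}\frac{\mu_{j-1}}{j\mu_j}=\infty .
\end{equation}
The real analytic class, $\mu_j=1$, satisfies \eqref{eq:dc}. The Gevrey
classes, $\mu_j=(j!)^a$ with $a>0$, do not.

\begin{theorem}[Removing the immersion condition]\label{thm:qa}
\leavevmode
\begin{enumerate}
\item[\textup{(i)}] If \eqref{eq:dc} holds, every $g$ of class $C^\mu$ with
injective response maps has $R^*<\infty$.
\item[\textup{(ii)}] If \eqref{eq:dc} fails, then for every $\delta\in[0,1)$
some $g$ of class $C^\mu$, with injective response maps and distinct singular
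values, has $R(\delta)=\infty$.
\end{enumerate}
\end{theorem}

For analytic $g$ with injective response maps, a fixed number of proxies thus
separates all fixed effects, including those at which $M_\infty$ is singular.
Part (ii) shows that the immersion condition cannot be deleted from either
regime for $C^\infty$ functions.

\section{Conclusion}

At the scale $\rho$ where smoothness and separation balance, every singular
value above a constant multiple of $\kappa\rho^{1+d_\alpha/2}$ should be
retained, and there are at most of order $\rho^{-d_\alpha}$ of them. This rule
and its counterpart for the tail sum give the exact worst-case order in both
regimes. The results concern the population singular functions. We have not
studied how to choose the threshold from noisy data when $\omega$ and $\kappa$
are unknown. Nor have we shown that the exponent of $\eta_0$ in
Corollary~\ref{cor:holder} is optimal when $c_0$ is held fixed.

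\appendix
\numberwithin{lemma}{section}
\numberwithin{equation}{section}

\section{Proofs of the upper bounds}\label{app:upper}

Write $d=d_\alpha$, and let $B(\alpha,\rho)$ be the closed ball. Unnumbered
constants inside a proof may change from line to line.

\subsection{Interpolation and approximation}

Let $H$ be a separable Hilbert space, and let $f:\Oa\to H$ be a $C^k$ map that
satisfies \eqref{eq:mod} with $f$ in place of $\Phi$. Let $Q$ be its Taylor
polynomial of degree $k$ at $\alpha\in\Oa$. Since $\Oa$ is convex, Taylor's
formula along segments, applied to $f$ and to its first derivatives, gives
\begin{equation}\label{eq:taylor}
\nm{f(x)-Q(x)}+\rho\nm{Df(x)-DQ(x)}\le C\rho\,\omega_k(\rho),
\qquad x\in\Oa\cap B(\alpha,\rho).
\end{equation}
Here $\nm{Df}^2=\sum_j\nm{\partial_jf}^2$. Define the local root mean square
\begin{equation*}
a_f(\alpha)=\Bigl(\rho^{-d}\int_{\Oa\cap B(\alpha,\rho)}
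\nm{f}^2\,d\pi_\alpha\Bigr)^{1/2}.
\end{equation*}

\begin{lemma}\label{lem:interp}
There is $C_1\ge1$, depending only on $k$, $\Oa$ and the density bounds, such
that for all such $f$, all $\rho\in(0,1]$ and all $\alpha,\alpha'\in\Oa$,
\begin{equation*}
\nm{f(\alpha)-f(\alpha')}\le
C_1\Bigl(\frac{\max\{a_f(\alpha),a_f(\alpha')\}}{\rho}+\omega_k(\rho)\Bigr)
\min(|\alpha-\alpha'|,\rho).
\end{equation*}
\end{lemma}

\begin{proof}
Fix a ball of radius $r_0$ in $\Oa$, and let
$D_0=\max(1,\operatorname{diam}\Oa)$. Its image under
$x\mapsto\alpha+(\rho/D_0)(x-\alpha)$ is a ball $B'$ of radius $r_0\rho/D_0$.
By convexity, $B'\subseteq\Oa\cap B(\alpha,\rho)$. The ball concentric with
$B'$ of radius $2\rho$ contains $B(\alpha,\rho)$, and the ratio of the two
radii is fixed. Rescaling and the equivalence of norms on the polynomials of
degree at most $k$ give
\begin{equation}\label{eq:poly}
\nm{Q(x)}^2+\rho^2\nm{DQ(x)}^2\le C\rho^{-d}\int_{B'}\nm{Q(y)}^2\,dy,
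\qquad x\in B(\alpha,\rho),
\end{equation}
for every scalar polynomial $Q$ of that degree. Summing over an orthonormal
basis of $H$ extends \eqref{eq:poly} to $H$-valued polynomials with the same
constant.

Now let $Q$ be the Taylor polynomial of $f$ at $\alpha$. By \eqref{eq:taylor}
and the lower bound on the density, the right side of \eqref{eq:poly} is at
most $C(a_f(\alpha)+\rho\,\omega_k(\rho))^2$. Using \eqref{eq:taylor} again,
\begin{equation}\label{eq:local}
\nm{f(x)}+\rho\nm{Df(x)}\le C\bigl(a_f(\alpha)+\rho\,\omega_k(\rho)\bigr),
\qquad x\in\Oa\cap B(\alpha,\rho).
\end{equation}
If $|\alpha-\alpha'|\le\rho$, integrate the bound on $Df$ along the segment
from $\alpha$ to $\alpha'$. Otherwise, bound $\nm{f(\alpha)}$ and
$\nm{f(\alpha')}$ separately by \eqref{eq:local}, centred at each point in
turn.
\end{proof}

\begin{lemma}\label{lem:tail}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:mod} there is $C_2\ge1$,
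depending only on $k$, $d_G$ and $\Oa$, such that for every $\rho\in(0,1]$ some
integer $n\le C_2\rho^{-d}$ satisfies
$\sum_{r>n}\sigma_r^2\le C_2\rho^2\omega_k(\rho)^2$.
\end{lemma}

\begin{proof}
Partition $\Oa$ into at most $C\rho^{-d}$ Borel sets of diameter at most
$\rho$. On each set, replace $\Phi$ by its Taylor polynomial at a point of that
set. This gives a kernel
$\tilde g(\alpha,\gamma)=\sum_j\xi_j(\alpha)z_j(\gamma)$ with at most
$C\rho^{-d}$ terms, where $\xi_j$ is scalar and $z_j\in\Hg$. Each term defines
an operator of rank at most $d_G$, so $T_{\tilde g}$ has rank
$n\le C\rho^{-d}$. The truncated singular value decomposition is the best
approximation of given rank in the Hilbert--Schmidt norm. With
\eqref{eq:taylor}, this gives
$\sum_{r>n}\sigma_r^2\le\nm{g-\tilde g}^2\le C\rho^2\omega_k(\rho)^2$, the norm
being that of $L^2(\pi_\alpha\otimes\pi_\gamma)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

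\begin{proof}
Set $c=1/(4C_1\sqrt{d_G})$ and $E=(I-P_R)\Phi$. Since $I-P_R$ is a linear
contraction, $E$ satisfies \eqref{eq:mod}. Consider the inequality
\begin{equation}\label{eq:resid}
\nm{E(\alpha)-E(\alpha')}\le\frac\kappa2\min(|\alpha-\alpha'|,\rho).
\end{equation}
By orthogonality,
$\Delta(\alpha,\alpha')=\Delta_R(\alpha,\alpha')+\nm{E(\alpha)-E(\alpha')}^2$.
If $\alpha\in A$ and \eqref{eq:resid} holds, the last term is at most
$\Delta(\alpha,\alpha')/4$. For (i) and (ii) it is therefore enough to prove
\eqref{eq:resid} for the pairs in question.

\emph{(i).} The function $a_E$ is continuous, because $\pi_\alpha$ has a
density. Hence $K=\{\alpha\in A:a_E(\alpha)\le c\kappa\rho\}$ is compact. Since
$2C_1c\le1/2$, Lemma~\ref{lem:interp} and \eqref{eq:scale} give
\eqref{eq:resid} on $K\times K$. By Fubini's theorem and the upper bound on the
density,
\begin{equation*}
\int a_E^2\,d\pi_\alpha
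=\rho^{-d}\int\nm{E(x)}^2\,\pi_\alpha(B(x,\rho))\,d\pi_\alpha(x)
\le C\int\nm{E}^2\,d\pi_\alpha=C\sum_{r>R}\sigma_r^2 .
\end{equation*}
Markov's inequality gives the bound on $\pi_\alpha(A\setminus K)$.

\emph{(ii).} Take a unit vector $z=(z_1,\dots,z_{d_G})\in\Hg$ and put
$f(\alpha)=\langle E(\alpha),z\rangle$. This scalar function satisfies
\eqref{eq:mod}. Since $P_R$ is self-adjoint,
\begin{equation*}
f=\sum_{j=1}^{d_G}\bigl[T_g(I-P_R)z_j\bigr]_j ,
\end{equation*}
where $[\,\cdot\,]_j$ is the $j$th component. The operator $T_g(I-P_R)$ has
norm $\sigma_{R+1}$, so
\begin{equation*}
\nm{f}_{L^2(\pi_\alpha)}\le\sigma_{R+1}\sum_j\nm{z_j}
\le\sqrt{d_G}\,\sigma_{R+1}.
\end{equation*}
By \eqref{eq:threshold}, it follows that
$a_f\le\rho^{-d/2}\sqrt{d_G}\,\sigma_{R+1}\le\sqrt{d_G}\,c\kappa\rho$
everywhere. Since $C_1(\sqrt{d_G}+1)c\le1/2$, Lemma~\ref{lem:interp} gives
\begin{equation*}
|\langle E(\alpha)-E(\alpha'),z\rangle|
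\le\frac\kappa2\min(|\alpha-\alpha'|,\rho).
\end{equation*}
The supremum over $z$ yields \eqref{eq:resid} on all of $\Oa\times\Oa$.

\emph{(iii).} Take $n$ from Lemma~\ref{lem:tail} and let $R\ge2C_2\rho^{-d}$.
Then $R+1-n\ge C_2\rho^{-d}$. The singular values are nonincreasing, so
\begin{equation*}
C_2\rho^{-d}\sigma_{R+1}^2\le\sum_{r>n}\sigma_r^2\le C_2c^2\kappa^2\rho^2,
\end{equation*}
which is \eqref{eq:threshold}.

\emph{The $\gamma$ side.} Let $P_R'$ be the projection in $\Ha$ onto the span
of $u_1,\dots,u_R$. Then
$P_R'\Psi(\gamma)=\sum_{r\le R}\sigma_rv_r(\gamma)u_r$, and the residual
$E'=(I-P_R')\Psi$ has mean square $\sum_{r>R}\sigma_r^2$. For a unit vector
$z\in\Ha$, the function $\langle E'(\cdot),z\rangle$ equals $T_g^*(I-P_R')z$
and has $L^2$ norm at most $\sigma_{R+1}$. Lemma~\ref{lem:interp} applies on
$\Og$ as it stands. In Lemma~\ref{lem:tail} the terms become
$z_j(\alpha)\xi_j(\gamma)$ with $z_j\in\Ha$, each of rank at most one. The
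three arguments above use nothing else.
\end{proof}

\subsection{Consequences}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
Note that $\nm{D\Phi(\alpha)x}^2=x^\top M_\infty(\alpha)x$.

(i) Suppose $M_\infty(\alpha)\succ0$. The ratio
$\nm{\Phi(\alpha)-\Phi(\alpha')}/\min(|\alpha-\alpha'|,1)$ has a positive lower
limit as $\alpha'\to\alpha$. It is continuous and positive for
$\alpha'\ne\alpha$. By compactness its infimum is positive, so
$\alpha\in A_\alpha(\kappa,1)$ for some $\kappa$. These sets therefore increase
to a set of full mass as $\kappa\downarrow0$.

(ii) By uniform continuity there is $r_0>0$ such that
$\nm{D\Phi(x)-D\Phi(y)}\le\sqrt{c_0}/2$ whenever $|x-y|\le r_0$. Integration
along segments gives
$\nm{\Phi(\alpha)-\Phi(\alpha')}\ge\frac12\sqrt{c_0}\,|\alpha-\alpha'|$ for
$|\alpha-\alpha'|\le r_0$. The pairs in the definition of $\eta_0$ thus lie in
the compact set $\{|\alpha-\alpha'|\ge r_0\}$, on which $\Delta$ is continuous
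and positive. Hence $\eta_0>0$. Every pair satisfies
$\nm{\Phi(\alpha)-\Phi(\alpha')}\ge
\min\{\frac12\sqrt{c_0}\,|\alpha-\alpha'|,\eta_0\}$, which gives the last
claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:holder}]
Let $c,C$ be the constants of Theorem~\ref{thm:main}. For $\rho\in(0,1]$, take
$\kappa=L\rho^{p-1}/c$. Then \eqref{eq:scale} holds, and \eqref{eq:threshold}
reads $\sigma_{R+1}\le L\rho^{p+d/2}$.

(i) Choose $\rho=(c/2)^{1/(p-1)}\rho_0$. Then
$\kappa=L\rho_0^{p-1}/2\le\sqrt{c_0}/2$ and $\kappa\rho\le L\rho_0^p\le\eta_0$.
Apply Lemma~\ref{lem:sep}(ii) and Theorem~\ref{thm:main}(ii)--(iii).

(ii) For $R\ge C$, choose $\rho=(C/R)^{1/d}$. By
Theorem~\ref{thm:main}(ii)--(iii), $\alpha$ lies outside
$A_\alpha(\kappa,\rho)\supseteq A_\alpha(\kappa,1)$. Also
$\Phi(\alpha)-\Phi(\alpha')=E(\alpha)-E(\alpha')$. Its norm is at most
$\kappa\rho/2$, because \eqref{eq:resid} was proved for all pairs.
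\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(i)]
We first show that, for all $R$ above a constant,
\begin{equation}\label{eq:tails}
\sum_{r>R}\sigma_r^2\le CL^2R^{-2q},\qquad \sigma_{R+1}\le CLR^{-q-1/2}.
\end{equation}
This is immediate under \eqref{eq:decay}. If $q=p/\underline d$, the first bound
also follows from Lemma~\ref{lem:tail}, applied on the side of dimension
$\underline d$ with $\rho=(C_2/R)^{1/\underline d}$. The second then follows
from $(R/2)\sigma_{R+1}^2\le\sum_{r>\lfloor R/2\rfloor}\sigma_r^2$.

On either side take $\rho=c^{1/(p-1)}/\Lambda$, with $c$ from
Theorem~\ref{thm:main}. Then \eqref{eq:scale} holds, and the separation set at
$(\kappa,\rho)$ has mass at least $1-\delta/2$. The product $\kappa\rho$ is a
constant multiple of $L\Lambda^{-p}$. The right side of \eqref{eq:threshold} is
at least a constant multiple of $L\Lambda^{-p-\overline d/2}$.

By \eqref{eq:tails}, condition \eqref{eq:threshold} holds once
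$R\ge C\Lambda^{(2p+\overline d)/(2q+1)}$, and the proxies are then injective on
the whole separation set. If $\delta>0$, the mass removed in
Theorem~\ref{thm:main}(i) is at most $C\Lambda^{2p}R^{-2q}$. This is at most
$\delta/2$ once $R\ge C(\Lambda^{2p}/\delta)^{1/(2q)}$. Since
$\mathcal R(\Lambda,\delta)\ge1$, rounding and the constant lower bound on $R$
are absorbed in $C$.
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

It suffices to construct scalar functions, because appending zero components
changes neither the singular values nor injectivity. For scalar $g$, exchanging
the arguments exchanges $U_R$ and $V_R$. We may therefore assume that
$d:=d_\alpha\ge d':=d_\gamma$. Both measures are uniform on unit cubes.

\subsection{The construction}

We flatten the first coordinate function on many small cells. The pieces
removed are chosen orthogonal to what remains, so they become singular
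functions with small singular values. A cell stays unresolved until its own
piece enters the truncation.

\begin{lemma}\label{lem:build}
Fix $k\ge1$. There are $m_0,c,C>0$, depending only on $k,d,d'$, with the
following property. Let $\kappa>0$, and let $m\ge m_0$, $m'$, $n$ and $J$ be
positive integers with $nJ\le m^d$ and $n\le(m')^{d'}$. Put $\rho=1/m$ and
$\tau=\kappa\rho^{1+d/2}\sqrt J$. Then there is a $C^\infty$ function $g$ such
that:
\begin{enumerate}
\item[\textup{(a)}] $g$ has rank $d+n$ and distinct nonzero singular values. The
first $d$ lie in $[\kappa/2,\kappa]$, and the other $n$ lie in $[c\tau,C\tau]$.
\item[\textup{(b)}] $\nm{\Phi(\alpha)-\Phi(\alpha')}\ge\kappa|\alpha-\alpha'|$
and $\nm{\Psi(\gamma)-\Psi(\gamma')}\ge\kappa|\gamma-\gamma'|$ for all pairs.
Both immersion floors lie in $[\kappa^2,C\kappa^2]$.
\item[\textup{(c)}] If $1\le\ell\le n$ and $R\le d+n-\ell$, every Borel set on
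which $U_R$ is injective omits mass at least $\ell J\rho^d/2$.
\item[\textup{(d)}] For multi-indices $s$ of order $k$,
\begin{align*}
\nm{\partial^s\Phi(\alpha)-\partial^s\Phi(\alpha')}
&\le C\kappa m^{k-1}\min(1,m|\alpha-\alpha'|),\\
\nm{\partial^s\Psi(\gamma)-\partial^s\Psi(\gamma')}
&\le C\tau(m')^{k+d'/2}\min(1,m'|\gamma-\gamma'|)+C\kappa|\gamma-\gamma'| .
\end{align*}
The last term is absent if $d=d'$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a bump function.} Let $I=(-1/2,1/2)^d$, and let $I_0$ be the
closed concentric cube of volume $1/2$. Choose
$\chi_0,\chi_1\in C_c^\infty(I)$ with disjoint supports and values in $[0,1]$,
both even in $x_1$, with $\chi_0=1$ on $I_0$ and $\chi_1\not\equiv0$. For
$\chi=\chi_0-t\chi_1$,
\begin{equation*}
\int x_1^2\chi(1-\chi)
=\int x_1^2\chi_0(1-\chi_0)-t\int x_1^2\chi_1-t^2\int x_1^2\chi_1^2 .
\end{equation*}
This is nonnegative at $t=0$ and negative for large $t$. Fix a root $t\ge0$ and
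put $b(x)=x_1\chi(x)$. Then
\begin{equation}\label{eq:bump}
b\text{ is odd in }x_1,\qquad b(x)=x_1\text{ on }I_0,\qquad
\int x_1b=\int b^2 .
\end{equation}
Take $m_0\ge7\nm b$, where $\nm b$ is the $L^2$ norm.

\emph{Step 2: the functions of $\alpha$.} Divide $[0,1]^d$ into $m^d$ cells of
side $\rho$. For a cell with centre $a$, let
$b_a(\alpha)=\rho\,b((\alpha-a)/\rho)$. Choose disjoint groups $S_1,\dots,S_n$
of $J$ centres each. Writing $\alpha_1,\dots,\alpha_d$ for the coordinates of
$\alpha$, define
\begin{equation*}
\phi_{d+j}=\sum_{a\in S_j}b_a\quad(1\le j\le n),\qquad
\phi_1=\alpha_1-\tfrac12-\sum_{j=1}^n\phi_{d+j},
\end{equation*}
and $\phi_r=\alpha_r-\frac12$ for $2\le r\le d$.

These $d+n$ functions are orthogonal. The $b_a$ have disjoint supports. By
oddness, each is orthogonal to the constants and to $\phi_2,\dots,\phi_d$. It
follows that $\phi_1$ is orthogonal to $\phi_2,\dots,\phi_d$. For $a$ in one of
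the groups, \eqref{eq:bump} gives
\begin{equation*}
\langle\phi_1,b_a\rangle=\rho^{2+d}\Bigl(\int x_1b-\int b^2\Bigr)=0 .
\end{equation*}
The squared norms are $\nm{\phi_{d+j}}^2=J\rho^{2+d}\nm b^2$,
$\nm{\phi_r}^2=1/12$ for $2\le r\le d$, and
\begin{equation*}
\nm{\phi_1}^2=\tfrac1{12}-nJ\rho^{2+d}\nm b^2\ge\tfrac1{12}-\tfrac1{49}
\ge\tfrac1{16}.
\end{equation*}

\emph{Step 3: the functions of $\gamma$.} For $r\le d'$, let
$\psi_r=\sqrt{12}\,(\gamma_r-\frac12)$. For $d'<r\le d$, let $\psi_r$ be the
normalised Legendre polynomial of degree $r$ on $[0,1]$, evaluated at
$\gamma_1$. Choose $w\in C_c^\infty((-1/2,1/2)^{d'})$ of unit $L^2$ norm and
orthogonal to all polynomials of degree at most $d$. A multiple of the
$(d+1)$th derivative in the first variable of any nonzero bump will do. Let
$y_1,\dots,y_n$ be centres of distinct cells of the grid of side $1/m'$, and put
\begin{equation*}
\psi_{d+j}(\gamma)=(m')^{d'/2}\,w\bigl(m'(\gamma-y_j)\bigr).
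\end{equation*}
Then $\psi_1,\dots,\psi_{d+n}$ are orthonormal. Choose $t_r\in[2,3]$ so that
the numbers $t_r\nm{\phi_r}$ are distinct, and set
\begin{equation*}
g(\alpha,\gamma)=\kappa\sum_{r=1}^{d+n}t_r\,\phi_r(\alpha)\psi_r(\gamma).
\end{equation*}

\emph{Step 4: proof of (a).} Up to ordering, the singular values are
$\kappa t_r\nm{\phi_r}$, with left singular functions $\phi_r/\nm{\phi_r}$. For
$r\le d$ they lie in $[\kappa/2,\kappa]$. For $r>d$ they equal
$t_r\nm b\,\tau$, which is at most $3\kappa\rho\nm b<\kappa/2$. So
$\phi_{d+1},\dots,\phi_{d+n}$ occupy the last $n$ positions.

\emph{Step 5: proof of (b).} We have
$\alpha_1-\frac12=\phi_1+\sum_j\phi_{d+j}$, and at any point at most one
$\phi_{d+j}$ is nonzero. Thus $\alpha_1-\alpha_1'$ is a sum of at most three of
the increments $\phi_r(\alpha)-\phi_r(\alpha')$ with $r=1$ or $r>d$. By the
Cauchy--Schwarz inequality,
\begin{equation*}
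\nm{\Phi(\alpha)-\Phi(\alpha')}^2
\ge4\kappa^2\sum_r|\phi_r(\alpha)-\phi_r(\alpha')|^2
\ge\tfrac43\kappa^2|\alpha-\alpha'|^2 .
\end{equation*}
On the $\gamma$ side, the terms $r\le d'$ alone give
$\nm{\Psi(\gamma)-\Psi(\gamma')}^2\ge3\kappa^2|\gamma-\gamma'|^2$. Letting the
two points merge bounds the floors below by $\kappa^2$, first in the interior
and then everywhere by continuity. Near a corner of either cube all bumps
vanish, and the derivative of the response map has norm at most $C\kappa$. This
bounds the floors above.

\emph{Step 6: proof of (c).} The truncation omits at least $\ell$ of the
functions $\phi_{d+j}$. Take such a $j$ and $a\in S_j$. On the cube
$a+\rho I_0$ we have $\phi_1=a_1-\frac12$, and $\phi_{d+j'}=0$ for $j'\ne j$.
So $U_R$ does not depend on $\alpha_1$ on this cube. A Borel set on which $U_R$
is injective meets each segment of the cube in the first coordinate direction
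at most once. By Fubini's theorem it has measure zero in the cube. There are at
least $\ell J$ such cubes, they are disjoint, and each has volume $\rho^d/2$.

\emph{Step 7: proof of (d).} Consider a sum $\sum_a\xi((x-a)/h)z_a$, where
$\xi$ is a fixed smooth bump, the terms have disjoint supports, and the vectors
$z_a$ have norm at most $Z$. Its derivatives of orders $k$ and $k+1$ are
bounded by $CZh^{-k}$ and $CZh^{-k-1}$. The increments of its derivatives of
order $k$ are therefore at most $CZh^{-k}\min(1,|x-x'|/h)$.

The map $\Phi$ is an affine map plus such a sum, with $\xi=b$, $h=\rho$ and
$z_a=\kappa\rho\,(t_{d+j}\psi_{d+j}-t_1\psi_1)$ for $a\in S_j$. Here
$Z=6\kappa\rho$ will do. The map $\Psi$ is the polynomial
$\kappa\sum_{r\le d}t_r\psi_r(\gamma)\phi_r$ plus such a sum, with $\xi=w$,
$h=1/m'$ and $Z=C\tau(m')^{d'/2}$. The polynomial contributes at most
$C\kappa|\gamma-\gamma'|$, and it is affine if $d=d'$. Affine maps contribute
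nothing, since $k\ge1$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:rate}(ii) and the propositions}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(ii)]
Let $\varepsilon\in(0,1)$ be a constant to be chosen, and set
\begin{equation*}
m=\lfloor\varepsilon\Lambda\rfloor,\quad
\nu=\mathcal R(m,\delta),\quad
n=\lfloor\nu/2\rfloor,\quad
J=\lfloor4\delta m^d/n\rfloor+1,\quad
m'=\lceil n^{1/d'}\rceil .
\end{equation*}
Given $\varepsilon$, choose $\Lambda_0$ so that $m\ge\max(m_0,1)$ and $\nu\ge4$
for all $\delta\le1/8$. Since $qd\ge p$, we have
$\nu\le m^{(2p+d)/(2q+1)}\le m^d$. Hence
\begin{equation}\label{eq:mass}
4\delta<nJm^{-d}\le4\delta+nm^{-d}\le1 ,
\end{equation}
and Lemma~\ref{lem:build} applies with $k=\lceil p\rceil-1$.

We check that its $g$ belongs to $\mathcal G(L,\kappa,\delta)$. Part (b) gives
the claims on the separation sets and the floors. Since
$\kappa\Lambda^{p-1}=L$,
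\begin{equation}\label{eq:small1}
\kappa\le\kappa m^{p-1}\le\varepsilon^{p-1}L .
\end{equation}
The inequality $n\le\nu$ gives $\delta n^{2q}\le m^{2p}$ and
$n^{2q+1}\le m^{2p+d}$. Together with \eqref{eq:mass}, this yields
\begin{equation}\label{eq:small2}
\tau^2n^{2q+1}=\kappa^2m^{-2}n^{2q}\,(nJm^{-d})
\le5\kappa^2m^{2p-2}\le5\varepsilon^{2p-2}L^2 .
\end{equation}
Use $\min(1,x)\le x^{p-k}$ in part (d). The H\"older constant in $\alpha$ is
then at most $C\kappa m^{p-1}$. Since $m'\le2n^{1/d'}$ and $p/d'\le q$, the
H\"older constant in $\gamma$ is at most
\begin{equation*}
C\tau(m')^{p+d'/2}+C\kappa\le C\tau n^{q+1/2}+C\kappa .
\end{equation*}
By part (a), $\sup_rr^{q+1/2}\sigma_r\le C\tau n^{q+1/2}+C\kappa$ as well. By
\eqref{eq:small1} and \eqref{eq:small2}, all three quantities are at most
$C\varepsilon^{p-1}L$, with $C$ independent of $\varepsilon$. Choose
$\varepsilon$ so that $C\varepsilon^{p-1}\le1$. Then
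$g\in\mathcal G(L,\kappa,\delta)$.

Finally, apply part (c) with $\ell=\lceil n/2\rceil$. If $R\le n/2$, any set of
injectivity of $U_R$ omits mass at least $nJm^{-d}/4$, which exceeds $\delta$
by \eqref{eq:mass}. So $R(\delta)>n/2\ge\nu/8$. Since
$m\ge\varepsilon\Lambda/2$, we have $\nu\ge c\,\mathcal R(\Lambda,\delta)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Apply Lemma~\ref{lem:build} with $d'=d$, $J=1$ and $m'=m$. Both bounds in part
(d) become $C\kappa\rho^{1-k}\min(1,t/\rho)=Cc'\omega(\rho)\min(1,t/\rho)$,
where $t$ is the distance between the two points. Concavity and monotonicity
give $\omega(t)\ge\omega(\rho)\min(1,t/\rho)$. So \eqref{eq:mod} holds on both
sides if $c'$ is small. Part (a) bounds $\sigma_{d+1}$, and part (b) gives the
separation sets.

The response maps are injective and the rank is $d+n$, so $R^*\le d+n$. For
$d\le R<d+n$, put $\ell=d+n-R$. By part (c) the omitted mass is at least
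$\ell\rho^d/2>0$, so $R^*=d+n$. By part (a),
$\sum_{r>R}\sigma_r^2\le C\ell\kappa^2\rho^{2+d}$, which gives the last claim
for small $c'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:floor}]
Start from the orthonormal sequence
\begin{equation*}
\sqrt2\sin4\pi x,\quad\sqrt2\cos4\pi x,\quad\sqrt2\cos8\pi x,\quad
\sqrt2\cos12\pi x,\quad\dots
\end{equation*}
Let $w$ be the normalised residual from projecting $x-\frac12$ on
$\sin4\pi x$. It is odd about $1/2$, so it is also orthogonal to all the
cosines. Insert $w$ in position $n$, call the resulting sequence $(u_r)$, and
set $g_n(\alpha,\gamma)=\sum_r2^{-r}u_r(\alpha)u_r(\gamma)$.

The $j$th derivative of $u_r$ is bounded by $C_jr^j$, with $C_j$ independent of
$n$. This gives the uniform derivative bounds. The first two terms give
$M_\infty\ge\frac1{16}(u_1'^2+u_2'^2)=2\pi^2$. The map $U_{n-1}$ has period
$1/2$ and is not injective. The map $U_n$ is injective, because $x-\frac12$ is
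a linear combination of $u_1$ and $u_n$. By symmetry $V_R=U_R$, so both
response maps are injective and $R^*=n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:qa}}

We use two published results.

\emph{Topological Noetherianity.} Suppose \eqref{eq:dc} holds and $O$ is open.
Let $X_1\supseteq X_2\supseteq\cdots$ be subsets of $O$, each the common zero
set of finitely many functions in $C^\mu(O)$. Then for every compact
$K\subset O$, the sequence $X_j\cap K$ is eventually constant. This is
Theorem~6.1 of \citet{bm2004}, applied to the union of the classes defined by
the shifted sequences $(\mu_{j+i})_j$, $i\ge0$. That union contains $C^\mu$,
and their Section~4 shows that it satisfies the hypotheses of the theorem.

\emph{Bump functions.} Let $a_0\ge a_1\ge\cdots>0$ have finite sum $a$. Then
there is a smooth function $\varphi$ supported in $[0,a]$, with $\int\varphi=1$
and $|\varphi^{(j)}|\le2^j/(a_0\cdots a_j)$ for all $j\ge0$
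\citep[Theorem 1.3.5]{hormander}.

\begin{proof}[Proof of Theorem~\ref{thm:qa}(i)]
By compactness, the neighbourhood on which $g$ is defined contains a product
$O_\alpha\times O_\gamma$ of open neighbourhoods of the supports. The formula
$u_r(\alpha)=\sigma_r^{-1}\int g(\alpha,\gamma)v_r(\gamma)\,d\pi_\gamma$
extends $u_r$ to $O_\alpha$. Differentiation under the integral shows that its
components lie in $C^\mu(O_\alpha)$. The sets
\begin{equation*}
X_R=\{(\alpha,\alpha')\in O_\alpha\times O_\alpha:\
u_r(\alpha)=u_r(\alpha')\text{ for all }r\le R\text{ with }\sigma_r>0\}
\end{equation*}
decrease, and each is the zero set of finitely many $C^\mu$ functions. So
$X_R\cap(\Oa\times\Oa)$ is constant from some finite order on. Since
$\Delta_R\uparrow\Delta$ and $\Phi$ is injective, the intersection of these
sets is the diagonal. Hence $U_R$ is injective from that order on. The same
argument applies to $v_r=\sigma_r^{-1}T_g^*u_r$.
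\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:qa}(ii)]
As in Appendix~\ref{app:lower}, it suffices to construct a scalar $g$.

\emph{Step 1: smooth steps.} For $\varepsilon>0$, put $a_0=\varepsilon$ and
$a_j=\min\{\varepsilon,2\mu_{j-1}/(j\mu_j)\}$ for $j\ge1$. This sequence is
nonincreasing. Since \eqref{eq:dc} fails, its sum tends to zero with
$\varepsilon$, by dominated convergence. Also $a_j=2\mu_{j-1}/(j\mu_j)$ for all
but finitely many $j$. The associated bump therefore satisfies
$|\varphi^{(j)}|\le B\,j!\,\mu_j$ for all $j$, with $B$ depending on
$\varepsilon$. Its primitive satisfies a bound of the same form, because
$\mu_{j-1}/\mu_j$ is bounded. Thus every compact interval of positive length
has a smooth step $S$, equal to $0$ on its left and to $1$ on its right, with
$|S^{(j)}|\le B\,j!\,\mu_j$ for some $B$ and all $j$.

\emph{Step 2: a separating family.} Enumerate the open intervals with rational
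endpoints. Inside the $l$th, choose a compact interval $I_l$ of positive length
at most $\zeta2^{-l}$, and let $S_l$ be its step. The functions
$\alpha\mapsto S_l(\alpha_j)$, for $l\ge1$ and $j\le d_\alpha$, separate
points, because some $I_l$ lies strictly between any two distinct real numbers.
Let
\begin{equation*}
F=\Bigl\{\alpha\in\Oa:\ \alpha_j\notin\bigcup_lI_l\text{ for all }
j\le d_\alpha\Bigr\}.
\end{equation*}
The support and the density are bounded, so
$\pi_\alpha(\Oa\setminus F)\le C\zeta$. Choose $\zeta$ with $C\zeta<1-\delta$.
Then $F$ has positive mass and is infinite. On $F$, each function in the family
takes only the values $0$ and $1$. No finite subfamily can separate the points
of $F$, so the family spans an infinite-dimensional space of continuous
functions on $\Oa$.

\emph{Step 3: the function $g$.} Apply the Gram--Schmidt procedure in
$L^2(\pi_\alpha)$ to the family, discarding dependent members. Since
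$\pi_\alpha$ has full support, this gives an infinite orthonormal sequence
$(u_r)$ with the same span on $\Oa$. It therefore separates points. Each $u_r$
is a finite linear combination of steps in single coordinates. So it takes
finitely many values on $F$, and $|\partial^su_r|\le B_r\,s!\,\mu_{|s|}$ on
$\RR^{d_\alpha}$ for some $B_r$ and all $s$. Construct $(v_r)$ on $\Og$ in the
same way, with constants $B_r'$.

Choose strictly decreasing $\sigma_r>0$ with $\sum_r\sigma_rB_rB_r'<\infty$,
and define $g$ by \eqref{eq:svd}. The series and all its differentiated series
converge uniformly. Monotonicity of $\mu_{j+1}/\mu_j$ and $\mu_0=1$ give
$\mu_i\mu_j\le\mu_{i+j}$, so $g$ is of class $C^\mu$. Its singular system is
$(\sigma_r,u_r,v_r)$, and both response maps are injective.

For every finite $R$, the set $U_R(F)$ is finite. A Borel set on which $U_R$ is
injective therefore meets $F$ in finitely many points. Its mass is at most
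$\pi_\alpha(\Oa\setminus F)<1-\delta$. Hence $R(\delta)=\infty$.
\end{proof}

\end{document}
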